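\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathrm{RR}_T}
\newcommand{\FR}{\mathrm{FR}_T}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2}\par\nobreak\smallskip\noindent\ignorespaces}

\title{A Short Regret Analysis of Merit-based Fair Combinatorial Semi-Bandits with Unrestricted Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the combinatorial semi-bandit problem in which arms must be selected in proportion to their merits and feedback may be arbitrarily late. Chen, Cai, Chen, Zhang and Lui (2024) bound the reward regret and the fairness regret of their algorithm FCUCB-D in terms of the quantiles of the delays. We give a short, self-contained proof of this theorem with sharper bounds. The proof compares the estimation errors directly with the selection probabilities, and obtains both regrets from one summation inequality. Our constants are absolute whenever at least two arms are selected per round. With one arm per round, the constant in the reward bound depends on the merit function, and we show that it must. The same argument also bounds the regrets of the other three algorithms of that paper.
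\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner picks $L$ of $K$ arms in each of $T$ rounds and learns the reward of each picked arm. An advertising platform, for example, fills several slots at once. It may wait days to see whether a click leads to a purchase, and it may want to display each ad at a rate that reflects the ad's quality.

Chen et al.~\cite{chen} model both concerns. The delays may have any distribution, and each arm should be selected with probability proportional to its \emph{merit}, a function $f$ of its mean reward. Their main result~\cite[Theorem 6]{chen} concerns the algorithm FCUCB-D under reward-independent delays. It bounds the fairness regret $\FR$ and the reward regret $\RR$ by
\begin{align}
\E[\FR]&=\tO\Big(\min_{q\in(0,1]}\frac{ML}{\lambda}\Big(\frac Kq\sqrt T+Ld^*(q)\Big)\Big),\label{eq:oldF}\\
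\E[\RR]&=\tO\Big(\min_{q\in(0,1]}\Big(\frac Kq\sqrt T+Ld^*(q)\Big)\Big).\label{eq:oldR}
\end{align}
Here $f\ge\lambda$ is $M$-Lipschitz, $d^*(q)$ is the largest $q$-quantile of the delays, and $\tO$ suppresses powers of $\log T$.

The proof in~\cite{chen} follows the usual analysis of upper confidence bound (UCB) algorithms. It passes from selection probabilities to realized selections by Azuma's inequality. It then passes from selections to observations by a lemma of~\cite{lancewicki} and a case split, and sums the confidence widths arm by arm. The last step is delicate: it estimates $\sum_t\sum_{a\in A_{t+d}}N_{t,a}^{-1/2}$, where $N_{t,a}$ counts past selections, as if the selected set $A_{t+d}$ were $A_t$. But an arm can be selected $d$ times while its lagged count stands still, so summing arm by arm can cost $Kd$ instead of $Ld$.

\textbf{Main contributions.}
We replace this chain by one observation: a fair policy explores all arms at the same time. Let $r_t$ be the smallest selection probability in round $t$, and let $\Delta_t$ be the largest estimation error. Every arm collects feedback at rate at least $qr_t$, with a lag of $d=d^*(q)$ rounds. Hence, with high probability,
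\[
\Delta_t^2\sum_{s<t-d}r_s=\tO(1/q).
\]
The fairness regret of round $t$ is at most $(2MK/\lambda)\,r_t\Delta_t$, and its reward regret is at most $L\Delta_t$. Both are summed by integrating $u^{-1/2}$. The counts $N_{t,a}$, Azuma's inequality and the case split are not needed, and the delay is paid once for all arms.

The resulting Theorem~\ref{thm:main} is proved in full in Appendix~\ref{app:main}. It gives \eqref{eq:oldF} and \eqref{eq:oldR} for every $L$ and every admissible $f$. It also improves $1/q$ to $1/\sqrt q$ and removes a factor $L$ from \eqref{eq:oldF}. When $L=1$, our constant in \eqref{eq:oldR} depends on $f$. Proposition~\ref{prop:one} shows that \eqref{eq:oldR} is false without this dependence.

The remaining results are not needed for the main theorem. They apply the same argument to the other three algorithms of~\cite{chen}, including the two based on Thompson Sampling (TS).

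\section{Related work}

\textbf{Delayed bandit}
Joulani et al.~\cite{joulani} show that a fixed delay $d$ adds $O(Kd)$ to the regret of UCB. Lancewicki et al.~\cite{lancewicki} introduce quantile bounds, and we use their idea of counting only the selections whose delay is below a quantile. They also show that UCB can lose $\Omega(Kd)$, whereas successive elimination samples its arms evenly and pays for the delay once. Our proof and our example for $L=1$ rest on these two mechanisms. Lemma~\ref{lem:conc}(ii) is a standard lower-tail bound for adapted indicators; see, e.g., \cite{dann}. Lemma~\ref{lem:sum} is a lagged form of a standard inequality in online learning~\cite{auer}. Howson et al.~\cite{howson} prove a delayed potential lemma for generalized linear bandits.

\textbf{Bandit with fairness constraints}
Wang et al.~\cite{wang} introduce the two regrets for $L=1$ without delays. The optimism step and the perturbation bound for normalized merits used below come from their analysis and from~\cite{chen}. That a merit-proportional policy keeps sampling every arm is used by Sood et al.~\cite{sood} for restless bandits and by Pokhriyal et al.~\cite{pokhriyal} for grouped arms, in both cases without delays.

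Our analysis differs in weighting the rounds by the smallest selection probability, and in using the bound on merit ratios to guarantee exploration. In~\cite{chen} that bound serves only to keep probabilities at most one. We know of no proof of \eqref{eq:oldF} and \eqref{eq:oldR} other than the one in~\cite{chen}.

\section{Fair CMAB with Feedback Delays}

We recall the model of~\cite{chen}. Let $1\le L\le K<T$. In round $t$, arm $a\in[K]$ has a reward $R_{t,a}\in[0,1]$ with mean $\mu_a$ and a delay $D_{t,a}\in\{0,1,\dots,\infty\}$. The rewards and delays of different rounds are i.i.d.\ and independent of the learner's randomization. The delays are \emph{reward-independent} if $D_{t,a}$ is independent of $R_{t,a}$. In the \emph{reward-dependent} setting their joint law is arbitrary.

The learner chooses $\bm p_t\in[0,1]^K$ with $\sum_ap_{t,a}=L$ and draws a set $A_t$ of $L$ arms that contains each arm $a$ with probability $p_{t,a}$. For $a\in A_t$, the reward arrives at the end of round $t+D_{t,a}$. Let $M_{t,a}$ be the number of rewards of arm $a$ received before round $t$, let $S_{t,a}$ be their sum, and put $\hat\mu_{t,a}=S_{t,a}/(M_{t,a}\vee1)$. For $q\in(0,1]$, let $d^*(q)$ be the least integer $d\ge0$ such that $\Prob[D_{t,a}\le d]\ge q$ for all $a$. If there is none, then $d^*(q)=\infty$ and the bounds below are vacuous.

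The merit function $f:[0,1]\to(0,\infty)$ satisfies two assumptions. We write $\rho=\max f/\min f$.

\begin{assumption}\label{as:range}
(i) $f\ge\lambda$ for some $\lambda>0$. (ii) If $L>1$, then $\rho\le (K-1)/(L-1)$.
\end{assumption}

\begin{assumption}\label{as:lip}
The function $f$ is $M$-Lipschitz.
\end{assumption}

For $\bm x\in[0,1]^K$, define the fair policy $\bm p(\bm x)$ and its value $V(\bm x)$ by
\[
p_a(\bm x)=\frac{Lf(x_a)}{\sum_{b}f(x_b)},\qquad V(\bm x)=\sum_ap_a(\bm x)\,x_a .
\]
The benchmark is $\bm p^*=\bm p(\bm\mu)$. The regrets are $\RR=\sum_{t\le T}\mathrm{rr}_t$ and $\FR=\sum_{t\le T}\mathrm{fr}_t$, where
\[
\mathrm{rr}_t=\max\Big\{\sum_a(p_a^*-p_{t,a})\mu_a,\,0\Big\},\qquad
\mathrm{fr}_t=\sum_a|p^*_a-p_{t,a}| .
\]
Note that $\mathrm{rr}_t\le L$ and $\mathrm{rr}_t\le\mathrm{fr}_t\le2L$.

\section{Regret Bounds for Reward-independent Delays}

In this section, $\ell=\log(4LKT)$ and $c_{t,a}=\sqrt{\ell/(M_{t,a}\vee1)}$.

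\subsection{FCUCB-D Algorithm}

FCUCB-D spends its first $t_0=\lceil K/L\rceil$ rounds selecting every arm. In each later round it plays $\bm p_t=\bm p(\tilde{\bm\mu}_t)$, where $\tilde{\bm\mu}_t$ is any maximizer of $V$ over the box
\[
\mathcal C_t=\{\bm x\in[0,1]^K:\ |x_a-\hat\mu_{t,a}|\le c_{t,a}\text{ for all }a\}.
\]

\begin{theorem}\label{thm:main}
Suppose that the delays are reward-independent. For every $q\in(0,1]$, with $d=d^*(q)$, FCUCB-D satisfies
\begin{align}
\E[\FR]&\le4K+\frac{2M}{\lambda}\Big(L(d+1)+7\sqrt{\ell KLT/q}\Big),\label{eq:F}\\
\E[\RR]&\le2K+L(d+1)+7\sqrt{\rho\,\ell KLT/q},\label{eq:R}\\
\E[\RR]&\le2K+K(d+1)+7\sqrt{\ell KLT/q}.\label{eq:R2}
\end{align}
\end{theorem}

Since $\sqrt{KL/q}\le K/q$, the bound \eqref{eq:F} gives \eqref{eq:oldF} with a factor $L$ to spare. The term $4K$ covers the initial rounds, whose cost does not vanish with $M$. A term of this order also appears in the proof in~\cite{chen}, where it is absorbed into \eqref{eq:oldF}. This takes only an absolute constant once $ML\sqrt T\ge\lambda$.

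If $L\ge2$, Assumption~\ref{as:range}(ii) gives $\rho L\le2K$, so \eqref{eq:R} becomes
\[
\E[\RR]\le2K+L(d+1)+10K\sqrt{\ell T/q}.
\]
This proves \eqref{eq:oldR} with an absolute constant. The same holds if $L=1$ and $\rho\le2K$. If $L=1$ and $\rho>2K$, then \eqref{eq:R} proves \eqref{eq:oldR} with a constant of order $\sqrt{\rho/K}$, where $\rho\le1+M/\lambda$ depends only on $f$. Some dependence on $f$ is necessary in this case.

\begin{proposition}\label{prop:one}
Let $L=1$ and $q=10^{-4}$. For every large even $K$ there is an instance with reward-independent delays that satisfies Assumptions~\ref{as:range} and~\ref{as:lip}, has $T=K^4/2$ and $d^*(q)=2K^3$, and on which FCUCB-D has $\E[\RR]=\Omega(K^4)$.
\end{proposition}

On these instances the expression in \eqref{eq:oldR} is $O(K^3)$, while the term $Kd$ in \eqref{eq:R2} is attained up to a constant.

\subsection{FCTS-D Algorithm}

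For Bernoulli rewards, FCTS-D draws independent samples $\tilde\mu_{t,a}\sim\mathrm{Beta}(1+S_{t,a},\,1+M_{t,a}-S_{t,a})$ in every round and plays $\bm p(\tilde{\bm\mu}_t)$.

\begin{theorem}\label{thm:ts}
Suppose that the rewards are Bernoulli and the delays are reward-independent. For every $\bm\mu$ and every $q\in(0,1]$, with $d=d^*(q)$, FCTS-D satisfies
\[
\E[\RR]\le\E[\FR]\le\frac{2M}{\lambda}\Big(L(d+2)+10\sqrt{\ell KLT/q}\Big).
\]
\end{theorem}

Theorem 7 of~\cite{chen} states \eqref{eq:oldF} and \eqref{eq:oldR} for FCTS-D, on average over a uniform prior on $\bm\mu$. Theorem~\ref{thm:ts} gives both for each $\bm\mu$, but with a factor $M/\lambda$ in \eqref{eq:oldR}. Here too, no bound uniform in $f$ is possible.

\begin{proposition}\label{prop:ts}
Let $K=3$ and $L=2$, let all delays be zero, and let $\bm\mu$ be uniform on $[0,1]^3$. There is $\kappa>0$ such that, for every $T$, FCTS-D has $\E[\RR]\ge\kappa T$ for some $f$ satisfying Assumptions~\ref{as:range} and~\ref{as:lip}.
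\end{proposition}

\section{Regret Bounds for Reward-dependent Delays}\label{sec:dep}

Let $N_{t,a}$ count the selections of arm $a$ before round $t$. In this section, $\ell=\log(6LKT)$ and $c_{t,a}=\sqrt{\ell/N_{t,a}}$. Replacing the missing rewards by $0$ or by $1$ gives the sums $S^-_{t,a}=S_{t,a}$ and $S^+_{t,a}=S_{t,a}+N_{t,a}-M_{t,a}$, and the averages $\hat\mu^\pm_{t,a}=S^\pm_{t,a}/N_{t,a}$.

OP-FCUCB-D is FCUCB-D with the intervals $[\hat\mu^-_{t,a}-c_{t,a},\,\hat\mu^+_{t,a}+c_{t,a}]\cap[0,1]$. OP-FCTS-D draws $\tilde\mu^\pm_{t,a}\sim\mathrm{Beta}(1+S^\pm_{t,a},\,1+N_{t,a}-S^\pm_{t,a})$ and plays $\bm p(\tilde{\bm\mu}_t)$, where $\tilde{\bm\mu}_t=(\tilde{\bm\mu}^+_t+\tilde{\bm\mu}^-_t)/2$.

\begin{theorem}\label{thm:op}
Allow reward-dependent delays. For $q\in(0,1]$, put
\[
G=L(1-q)T+16\sqrt{(\ell+d^*(q))KLT}.
\]
Then OP-FCUCB-D satisfies $\E[\FR]\le4K+2MG/\lambda$ and $\E[\RR]\le G$. For Bernoulli rewards and every $\bm\mu$, OP-FCTS-D satisfies $\E[\RR]\le\E[\FR]\le2MG/\lambda$.
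\end{theorem}

This implies Theorems 8 and 9 of~\cite{chen} and improves their factor $d^*(q)\sqrt T$ to $\sqrt{d^*(q)T}$. In those statements $d^*(q)$ has to be read as $d^*(q)\vee1$, since otherwise the bounds vanish when there are no delays.

\section{Conclusion \& Future Work}

The regrets of all four algorithms can be bounded by comparing the estimation errors with the accumulated selection probabilities. Our example for $L=1$ uses a merit function that is not monotone. We do not know whether \eqref{eq:oldR} holds for FCUCB-D with an absolute constant when $L=1$ and $f$ is increasing.

\appendix

\section{Proofs of the Theorems}

Fix $q\in(0,1]$ with $d=d^*(q)<\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need one probabilistic lemma and one deterministic lemma.

\begin{lemma}\label{lem:conc}
For each fixed round $t$ and arm $a$:
\begin{enumerate}
\item[(i)] $|\hat\mu_{t,a}-\mu_a|\le c_{t,a}$, except with probability at most $2Te^{-2\ell}$;
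\item[(ii)] $M_{t,a}+2\ell\ge\frac q2\sum_{s<t-d}p_{s,a}$, except with probability at most $e^{-2\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_s$ indicate that $a\in A_s$ and $s+D_{s,a}<t$, so that $M_{t,a}=\sum_{s<t}I_s$. Let $\mathcal F_s$ be generated by $\bm p_s$ and all variables of earlier rounds, observed or not.

(i) The reward $R_{s,a}$ is independent of $(\mathcal F_s,I_s)$. So the rewards with $I_s=1$, listed by increasing $s$, form an initial segment of an i.i.d.\ sequence with mean $\mu_a$. By Hoeffding's inequality, the average of its first $m$ terms differs from $\mu_a$ by more than $\sqrt{\ell/m}$ with probability at most $2e^{-2\ell}$. Take a union bound over $1\le m\le T$. If $M_{t,a}=0$, the claim holds because $c_{t,a}\ge1$.

(ii) For $s<t-d$ we have $\Prob[I_s=1\mid\mathcal F_s]\ge qp_{s,a}$, and so
$\E[e^{-I_s}\mid\mathcal F_s]\le1-qp_{s,a}/2\le e^{-qp_{s,a}/2}$.
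Hence $\E\exp\sum_{s<t-d}(qp_{s,a}/2-I_s)\le1$, and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:sum}
If $x_t\in[0,b]$ and $y_t\in[0,1]$ satisfy $y_t^2\sum_{s<t-d}x_s\le C$ for all $t\le T$, then
\[
\sum_{t\le T}x_ty_t\le b(d+1)+2\sqrt{C\textstyle\sum_{t\le T}x_t}.
\]
\end{lemma}

\begin{proof}
Put $X_t=\sum_{s\le t}x_s$ and $h=b(d+1)$. For $u\in(X_{t-1},X_t]$ we have $\sum_{s<t-d}x_s\ge u-h$. So $y_t\le1$ if $u\le h$, and $y_t\le\sqrt{C/(u-h)}$ if $u>h$. Integrate over $u\in(0,X_T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call round $t$ \emph{regular} if $t>t_0$ and both inequalities of Lemma~\ref{lem:conc} hold for all arms. The expected number of other rounds is at most $t_0+3KT^2e^{-2\ell}\le2K/L$. They contribute at most $2K$ to $\E[\RR]$ and at most $4K$ to $\E[\FR]$.

Put $\Delta_{t,a}=|\tilde\mu_{t,a}-\mu_a|$ in regular rounds and $\Delta_{t,a}=0$ otherwise, and let $\Delta_t=\max_a\Delta_{t,a}$. In a regular round $\bm\mu\in\mathcal C_t$, so $\Delta_{t,a}\le\min\{1,2c_{t,a}\}$ and $\Delta_{t,a}^2(M_{t,a}+2\ell)\le6\ell$. Therefore, for all $t$ and $a$,
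\begin{equation}\label{eq:key}
\Delta_{t,a}^2\sum_{s<t-d}p_{s,a}\le C:=12\ell/q .
\end{equation}
In particular, Lemma~\ref{lem:sum} applies to $y_t=\Delta_t$ with any weights $0\le x_t\le r_t:=\min_ap_{t,a}$. Note that $2\sqrt C\le7\sqrt{\ell/q}$.

\proofpart{1}{The Reward Regret}
In a regular round $V(\bm\mu)\le V(\tilde{\bm\mu}_t)=\sum_ap_{t,a}\tilde\mu_{t,a}$, so
\begin{equation}\label{eq:rr}
\mathrm{rr}_t\le\sum_ap_{t,a}\Delta_{t,a}\le L\Delta_t .
\end{equation}
For $t>t_0$ we have $r_t\ge L/(\rho K)$. Take $x_t=L/(\rho K)$ for $t>t_0$ and $x_t=0$ otherwise. Lemma~\ref{lem:sum} gives $L\sum_t\Delta_t\le L(d+1)+2\sqrt{C\rho KLT}$, which proves \eqref{eq:R}.

Alternatively, apply Lemma~\ref{lem:sum} to each arm, with $x_t=p_{t,a}$, $y_t=\Delta_{t,a}$ and $b=1$. Since $\sum_{t,a}p_{t,a}=LT$, the Cauchy--Schwarz inequality gives $\sum_{t,a}p_{t,a}\Delta_{t,a}\le K(d+1)+2\sqrt{CKLT}$. This proves \eqref{eq:R2}.

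\proofpart{2}{The Fairness Regret}
Write $Z=\sum_af(\mu_a)$ and $Z_t=\sum_af(\tilde\mu_{t,a})$. Then $L\lambda/Z_t\le r_t\le L/K$, and
\begin{equation}\label{eq:fr}
\mathrm{fr}_t\le\frac L{Z_t}\Big(\sum_a|f(\tilde\mu_{t,a})-f(\mu_a)|+|Z_t-Z|\Big)
\le\frac{2MK}{\lambda}\,r_t\,\|\tilde{\bm\mu}_t-\bm\mu\|_\infty .
\end{equation}
In a regular round the last factor is $\Delta_t$. Lemma~\ref{lem:sum} with $x_t=r_t$ and $b=L/K$ gives $K\sum_tr_t\Delta_t\le L(d+1)+2\sqrt{CKLT}$, which proves \eqref{eq:F}.
\end{proof}

\begin{remark}
For $L\ge2$, the constant weights of Part 1 already give both \eqref{eq:oldF} and \eqref{eq:oldR}, because \eqref{eq:fr} is at most $(2M/\lambda)L\Delta_t$ in a regular round. Lemma~\ref{lem:sum} then reduces to $\sum_{n\le T}n^{-1/2}\le2\sqrt T$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ts}}

\begin{proof}
A $\mathrm{Beta}(u,v)$ variable $X$ is sub-Gaussian with variance proxy $1/(4(u+v+1))$~\cite{marchal}. Thus $\Prob[|X-\E X|>z]\le2e^{-2(u+v+1)z^2}$. For $0\le S\le m$, the mean of $X\sim\mathrm{Beta}(1+S,1+m-S)$ is within $1/(m+2)$ of $S/(m\vee1)$. Hence
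\begin{equation}\label{eq:beta}
|X-S/(m\vee1)|\le2\sqrt{\ell/(m\vee1)},\quad\text{except with probability at most }2e^{-2\ell}.
\end{equation}

Lemma~\ref{lem:conc} holds for any algorithm. Call a round regular if its two inequalities and \eqref{eq:beta} hold for all arms. The expected number of other rounds is at most $5KT^2e^{-2\ell}\le1$, and each of them has $\mathrm{fr}_t\le2ML/\lambda$ by \eqref{eq:fr}. In a regular round $\Delta_{t,a}\le\min\{1,3c_{t,a}\}$, so \eqref{eq:key} holds with $C=22\ell/q$. Part 2 above now applies unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:op}}

\begin{proof}
We use $\ell$ and $c_{t,a}$ from Section~\ref{sec:dep}. Call a round regular if it is not an initial round of OP-FCUCB-D and the following hold for all arms, the last three whenever $N_{t,a}\ge1$:
\begin{enumerate}
\item[(a)] $N_{t,a}+2\ell\ge\frac12\sum_{s<t}p_{s,a}$;
\item[(b)] the average of all $N_{t,a}$ rewards, observed or not, is within $c_{t,a}$ of $\mu_a$;
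\item[(c)] at most a fraction $1-q+c_{t,a}$ of these rewards have delay greater than $d$;
\item[(d)] for OP-FCTS-D, $|\tilde\mu^\pm_{t,a}-\hat\mu^\pm_{t,a}|\le2c_{t,a}$.
\end{enumerate}
Condition (a) is Lemma~\ref{lem:conc}(ii) with all delays set to zero. For (b) and (c), use Hoeffding's inequality with a union bound over $N_{t,a}$, and for (d) use \eqref{eq:beta}. The expected number of rounds in which a condition fails is at most $8KT^2e^{-2\ell}\le1/L$. As before, the irregular rounds add at most $2K$ and $4K$ to the expected reward and fairness regrets of OP-FCUCB-D, and at most $2M/\lambda$ to the expected fairness regret of OP-FCTS-D.

Consider a regular round and an arm with $N_{t,a}\ge1$. A missing reward either has delay greater than $d$ or comes from the last $d$ rounds. By (c),
\[
\hat\mu^+_{t,a}-\hat\mu^-_{t,a}\le1-q+c_{t,a}+\min\{1,d/N_{t,a}\}\le1-q+c_{t,a}+\sqrt{d/N_{t,a}} .
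\]
By (b), $\mu_a$ is within $c_{t,a}$ of the interval $[\hat\mu^-_{t,a},\hat\mu^+_{t,a}]$. For either algorithm, $\tilde\mu_{t,a}$ is within $2c_{t,a}$ of this interval. So $y_{t,a}=\max\{\Delta_{t,a}-(1-q),0\}\in[0,1]$ satisfies
\[
y_{t,a}^2N_{t,a}\le(4\sqrt\ell+\sqrt d)^2\le17(\ell+d),
\]
which also holds if $N_{t,a}=0$. By (a), $y_{t,a}^2\sum_{s<t}p_{s,a}\le38(\ell+d)$.

This is \eqref{eq:key} with lag zero. As in Parts 1 and 2, Lemma~\ref{lem:sum} shows that each of $\sum_{t,a}p_{t,a}\Delta_{t,a}$ and $K\sum_tr_t\Delta_t$ is at most
\[
L(1-q)T+K+13\sqrt{(\ell+d)KLT}.
\]
Now use \eqref{eq:fr} for both algorithms, \eqref{eq:rr} for OP-FCUCB-D, and $K\le\sqrt{KLT}$.
\end{proof}

\section{Proofs of the Propositions}

\subsection{Proof of Proposition~\ref{prop:one}}

\begin{proof}
We construct an instance on which FCUCB-D learns little during the first $2K^3$ rounds and then tries the poor arms one at a time, as UCB does in~\cite[Theorem 1]{lancewicki}.

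\proofpart{1}{The Instance}
In this proof, $d=K^3$, $T=K^4/2$, $\ell=\log(4KT)$ and $\varepsilon=T^{-2}$. All rewards are deterministic.
\begin{itemize}
\item Arm $1$ has reward $0.999$ and delay $0$.
\item Arm $2$ has reward $0.01$ and delay $2d$.
\item Each \emph{poor} arm $a\ge3$ has reward $a\theta$. Its delay is $d$ with probability $q=10^{-4}$ and infinite otherwise.
\end{itemize}
Thus $d^*(q)=2d$. Choose $\theta>0$ so that $K\theta\le\min\{10^{-3},T^{-1/2}\}$ and the numbers $a\theta+\sqrt{\ell/m}$, for $3\le a\le K$ and $1\le m\le T$, are distinct. The confidence interval of a poor arm then always contains $0$. The upper ends of the intervals never increase, and $\mathcal C_t$ belongs to a finite family of boxes that does not depend on $f$.

Let $m_0=\lfloor10^6\ell\rfloor+1$ and $u_m=0.999+\sqrt{\ell/m}$, so that $u_m<1$ exactly when $m\ge m_0$. We will choose a small $\eta>0$ and then a large $\beta$. On $[0,1/2]$ put $f(x)=\varepsilon\eta e^{\beta x}$. On $[1/2,1]$ let $f$ interpolate linearly between $f(1/2)$ and the values
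\[
f(0.998)=\varepsilon^{-T},\qquad f(u_m)=\varepsilon^{-m},\qquad f(u_m+\eta)=\varepsilon^{1-m},\qquad f(1)=1,
\]
where $m_0\le m\le T$. For small $\eta$, this function is positive, Lipschitz, and nonincreasing on $[0.998,1]$.

\proofpart{2}{Uniform Play}
Let $\tau$ be the round in which arm $1$ is selected for the $m_0$-th time. For $K<t\le\min\{\tau,d\}$ all upper ends equal $1$. The only maximizer is then $(1,\dots,1)$, so play is uniform. Apply Chernoff's bounds to uniform play at rounds $m_0K/2$ and $2m_0K<d$. With probability $1-o(1)$:
\begin{itemize}
\item $\tau$ lies between these two rounds;
\item arm $2$ is selected at least $m_0/4$ times up to round $\tau$;
\item each poor arm has between $qm_0/4$ and $4qm_0$ selections with finite delay up to round $\tau$.
\end{itemize}
Indeed, each of the $2K$ counts involved has mean at least $50\ell$, and so is off by a factor of two or more with probability at most $2e^{-6\ell}$. Assume these events from now on. After round $2d$, the upper end of a poor arm is at most $0.21$. It is at least $0.04$ if the arm has not been selected since round $\tau$.

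\proofpart{3}{The Poor Arms Wait}
Consider the rounds $t>\tau$ in which the interval of arm $2$ still contains $0$. They are consecutive, and the last one lies between $2d$ and $3d$. Let $u=u_m$ be the current upper end of arm $1$, and let $x=\tilde\mu_{t,a}$ for a poor arm $a$. We claim that $f(x)\le\varepsilon f(u)$. Since $\tilde\mu_{t,1}\in[0.998,u]$ has merit at least $f(u)$, this gives $p_{t,a}\le\varepsilon$.

Put $v=V(\tilde{\bm\mu}_t)$. The sum $\sum_bf(x_b)(x_b-v)$ is nonpositive on $\mathcal C_t$ and vanishes at $\tilde{\bm\mu}_t$. Replacing the coordinate $x$ by $0$ therefore gives $f(x)(v-x)\le f(0)v\le\varepsilon\eta$. This proves the claim whenever $x\le v-\eta$.

If $t>2d$, then $x\le0.21$ and $v\ge V(u,0,\dots,0)\ge1/2$, so $x\le v-\eta$. If $t\le2d$, then $(u,1,0,\dots,0)\in\mathcal C_t$, and
\[
v-u\ge\frac{1-u-K\varepsilon\eta}{f(u)+1+K\varepsilon\eta}\ge2\eta
\]
once $\eta$ is small enough, uniformly in $m$ and $\beta$. So $x>v-\eta$ implies $x>u+\eta$, and again $f(x)\le\varepsilon f(u)$.

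\proofpart{4}{The Poor Arms Are Tried in Turn}
In all remaining rounds the interval of arm $2$ lies in $(0,0.02)$. Call the poor arm with the largest upper end $U$ the \emph{leader}. Fix a box with $U\ge0.04$ and let $\beta\to\infty$. The merit of arm $2$ tends to infinity uniformly on its interval, while that of arm $1$ stays bounded. So the probability of arm $1$ tends to $0$ uniformly on the box. The value at the vector of upper ends tends to $U$. Every arm other than arm $1$ and the leader has upper end strictly below $U$. Hence, at any maximizer, the probability of the leader tends to $1$. Also $V(\bm\mu)\to0.01$.

As there are finitely many boxes, we can fix $\beta$ so that $V(\bm\mu)\ge0.009$ and the leader has probability at least $1-\varepsilon$ whenever $U\ge0.04$. Such a round has $\mathrm{rr}_t\ge0.009-0.001-\varepsilon\ge1/200$.

Except with probability at most $KT\varepsilon=o(1)$, no poor arm is selected in the rounds of Part 3, and the leader is selected in every later round with $U\ge0.04$. On this event we show by induction that $U\ge0.04$ up to round $T$. Suppose that the leader is selected in round $s$ for the first time since $\tau$. Its upper end is unchanged through round $s+d$, so it remains the leader and is selected until then. Such first selections are thus more than $d$ rounds apart, and there are at most $T/d=K/2<K-2$ of them. Some poor arm has therefore not been selected since $\tau$, which keeps $U\ge0.04$.

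We conclude that $\E[\RR]\ge(1-o(1))(T-3d)/200=\Omega(K^4)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ts}}

\begin{proof}
Take $f(x)=3+\sin(nx)$. It is Lipschitz and has $\rho\le2=(K-1)/(L-1)$. Fix a round $t$. Given the observed history, $\bm\mu$ and $\tilde{\bm\mu}_t$ are independent draws from the same product of Beta laws. This law belongs to a finite list that does not depend on $n$.

For each law in the list, the Riemann--Lebesgue lemma shows that $(\bm\mu,\ n\bm\mu\bmod2\pi,\ n\tilde{\bm\mu}_t\bmod2\pi)$ converges in distribution to $(\bm\mu,\bm\phi,\bm\phi')$ as $n\to\infty$. Here $\bm\phi$ and $\bm\phi'$ are uniform on the torus, and the three vectors are independent. The regret $\mathrm{rr}_t$ is a fixed continuous function of this triple, namely
\[
\max\Big\{\sum_a\big(w_a(\bm\phi)-w_a(\bm\phi')\big)\mu_a,\,0\Big\},\qquad
w_a(\bm\phi)=\frac{2(3+\sin\phi_a)}{\sum_b(3+\sin\phi_b)} .
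\]
Let $g(\bm\mu)$ be its mean over $\bm\phi$ and $\bm\phi'$. Unless all $\mu_a$ are equal, the inner sum is symmetric and not almost surely zero, so $g(\bm\mu)>0$. The convergence is uniform over the finite list, and averaging the posterior over the history returns the prior. Hence $\E[\mathrm{rr}_t]\to\int_{[0,1]^3}g=:2\kappa>0$ for every $t$. For fixed $T$ and large $n$, this gives $\E[\RR]\ge\kappa T$.
\end{proof}

\end{document}
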